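# Solution Horizons for Infinite Positive-Definite Quadratic Programming at Typical Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite positive-definite quadratic programs with staircase equality constraints, in which consecutive periods are coupled by matrices of rank at most $r$. With no assumption on the size or conditioning of the data, we show that the squared sensitivity of the solution to cost targets $N$ periods ahead is at most $\varepsilon$ at every discount rate outside a set of measure $(4r-2)\log(1/\varepsilon)/N$. The constant $4r-2$ is best possible. Suppose also that the undiscounted problem has finite cost, and that a deviation in period $N$ can be absorbed later at relative cost $\Gamma$. Then the error of the $N$-period truncation is at most $\varepsilon$ times the undiscounted optimal cost at every nonnegative rate outside a set of measure $4r\log(\Gamma/\varepsilon)/N$. The required horizon is thus typically logarithmic in $\Gamma$, although at a prescribed rate it can be a power of $\Gamma$. Finally, we treat the undiscounted, time-varying LQ regulator with bounded data and uniformly positive-definite costs. After a Gaussian perturbation of size $\sigma$ of the system matrices, a horizon polynomial in the state dimension and $1/\sigma$ suffices with high probability.

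**Key Words.** Infinite quadratic programming, solution horizons, discount rates, decay of sensitivity, time-varying LQ control, smoothed analysis.

## 1. Introduction

For a discount rate $\theta\in\mathbb R$, consider the program

$$
(\mathrm P_\theta)\qquad \min\ \sum_{j=1}^\infty e^{-\theta j}\langle x_j,Q_jx_j\rangle,
$$

$$
\text{s.t.}\quad A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\qquad x_i\in\mathbb R^{n_i},\qquad i=1,2,\ldots,
$$

with $A_{10}=0$. We assume throughout that each $Q_j$ is symmetric and positive definite, and that for some integer $r\ge1$,

$$
\operatorname{rank}A_{i+1,i}\le r,\qquad i=1,2,\ldots. \tag{1}
$$

In a control problem, $r$ can be taken to be the state dimension. No bound is placed on any of the matrices or on their inverses. We write

$$
|x_j|^2=\langle x_j,Q_jx_j\rangle,\qquad \|x\|_\theta^2=\sum_j e^{-\theta j}|x_j|^2,
$$

and let $H_\theta$ be the Hilbert space of sequences with $\|x\|_\theta<\infty$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm and the corresponding matrix norm.

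If $(\mathrm P_\theta)$ has a feasible point in $H_\theta$, then it has a unique solution $x^*(\theta)$, with value $C^*(\theta)$. Keeping only the first $N$ variables and constraints gives a finite problem. Let $\xi^N(\theta)$ be its solution, extended by zeros, and let $C_N^*(\theta)$ be its value. Among the points satisfying the first $N$ constraints, $\xi^N(\theta)$ has least norm. Hence the value error and the squared solution error coincide:

$$
e_N(\theta):=C^*(\theta)-C_N^*(\theta)=\|x^*(\theta)-\xi^N(\theta)\|_\theta^2. \tag{2}
$$

After a rescaling of the variables, the theorem of Benson, Smith, Schochetman, and Bean (Ref. 1) states that $e_N(\theta)\to0$. It does not say how large $N$ must be.

The known answers to that question depend on a condition number. For a regulator whose optimal cost-to-go is at most $\Gamma$ times the stage cost, dynamic programming gives a horizon of order $\Gamma\log(\Gamma/\varepsilon)$; see Grüne and Rantzer (Ref. 2). Other rates come from the decay of inverses of band matrices (Ref. 3), from sensitivity analysis (Refs. 4–6), and from contraction of the Riccati map (Refs. 7–8). These rates also deteriorate as a power of a condition number or controllability constant. Such constants can be exponential in the state dimension, and the deterioration is real in the worst case; see Example 4.1 and the recent worst-case analysis in Ref. 9. Discounting is not by itself a remedy, because the optimal decisions may grow as fast as the discount factor decays.

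Our objective is to show that slow convergence is a resonance, confined to a few short intervals of discount rates whose number depends only on $r$. The results are as follows.

(a) Under the standing assumptions alone, the squared sensitivity of the solution to cost targets $N$ periods ahead is at most $\varepsilon$, except for rates in $2r-1$ intervals of length $2\log(1/\varepsilon)/N$. The constant in the total length cannot be improved for any $r$ (Section 2).

(b) Suppose that $C^*(0)<\infty$, and that a deviation in period $N$ can be continued at relative cost $\Gamma_N$. Then $e_N(\theta)\le\varepsilon C^*(0)$ for all $\theta\ge0$ outside $2r$ intervals of length $2\log(\Gamma_N/\varepsilon)/N$. If $\Gamma_N$ grows subexponentially, then at most $r$ positive rates have a subexponentially decaying error (Section 3).

(c) For the undiscounted LQ regulator with bounded data and uniformly positive-definite costs, a Gaussian perturbation of the system matrices makes the horizon polynomial in the dimension and the inverse noise level, with high probability. The nominal system need not be stabilizable (Section 4).

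We know of no earlier bounds of these kinds. Statements (a) and (b) concern most rates, and the exceptional intervals may move with $N$. Example 4.1 shows that exceptions are unavoidable.

Exceptional interest rates have appeared before in infinite-horizon optimization, in connection with ties between optimal strategies (Ref. 10). Our proof uses exponential reweighting, as in Combes and Thomas (Ref. 11), but replaces their spectral gap by a second difference of log-determinants. The ratio of determinants involved is the reciprocal of the least-squares efficiency studied in Ref. 12. The sign computation in Lemma 2.2 is the covariance formula for determinantal measures (Ref. 13). The principle that decay holds wherever a convex function with bounded slope is nearly affine has an analogue for quasiperiodic cocycles (Ref. 14). In (c), we use the smoothed model of Spielman and Teng (Ref. 15), and a small change of measure of the kind used for random band matrices in Ref. 16.

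## 2. Decay of Sensitivity

Let $\Pi_\theta$ be the orthogonal projection of $H_\theta$ onto the solutions of the homogeneous constraints, i.e., those with $b=0$. If the objective is replaced by $\|x-v\|_\theta^2$, for a sequence of targets $v\in H_\theta$, then the optimal solution changes by $\Pi_\theta v$. For periods $1\le p<q$, define

$$
\tau_{pq}(\theta)=\sup\Big\{\sum_{j\le p}e^{-\theta j}|(\Pi_\theta v)_j|^2:\ \|v\|_\theta\le1,\ v_j=0\text{ for }j<q\Big\}.
$$

This is the squared sensitivity of the decisions up to period $p$ to the targets from period $q$ on. Cause and effect are both measured in present value, so no factor $e^{-\theta(q-p)}$ is built into the definition.

We first work with a fixed horizon $N$. Let $K^N\subseteq\prod_{j\le N}\mathbb R^{n_j}$ be the solution space of the first $N$ homogeneous constraints, and let the columns of $V$ be a basis of $K^N$. For $\phi\in\mathbb R^N$, put

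$$
W_\phi=\operatorname{diag}(e^{\phi_1}Q_1,\ldots,e^{\phi_N}Q_N),\qquad G_\phi=V^\top W_\phi V,\qquad f(\phi)=\log\det G_\phi .
$$

The projection onto $K^N$ that is orthogonal for the weight $W_\phi$ is

$$
P_\phi=VG_\phi^{-1}V^\top W_\phi .
$$

If $K^N=\{0\}$, we take $f=0$ and $P_\phi=0$, and the next two lemmas are trivial. The first lemma bounds this projection in a norm for which it is not orthogonal.

**Lemma 2.1.** For $\phi,\psi\in\mathbb R^N$, let $\Delta=f(\phi+\psi)+f(\phi-\psi)-2f(\phi)$. Then $\Delta\ge0$, and for every $x$,

$$
\langle P_\phi x,W_{\phi+\psi}P_\phi x\rangle\le e^{\Delta}\langle x,W_{\phi+\psi}x\rangle .
$$

**Proof.** The matrices $U_\pm=W_{\phi\pm\psi}^{1/2}VG_{\phi\pm\psi}^{-1/2}$ have orthonormal columns. Since $W_{\phi-\psi}^{1/2}W_{\phi+\psi}^{1/2}=W_\phi$, the square matrix $T=U_-^\top U_+$ satisfies

$$
T=G_{\phi-\psi}^{-1/2}G_\phi G_{\phi+\psi}^{-1/2},\qquad \det T=e^{-\Delta/2}.
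$$

All singular values of $T$ are at most one. Therefore $\Delta\ge0$, and the smallest singular value is at least $\det T$. Finally,

$$
W_{\phi+\psi}^{1/2}P_\phi W_{\phi+\psi}^{-1/2}=W_{\phi+\psi}^{1/2}VG_\phi^{-1}V^\top W_{\phi-\psi}^{1/2}=U_+T^{-1}U_-^\top,
$$

and the right side has norm at most $e^{\Delta/2}$. □

Let $\phi^\theta=(-\theta j)_{j=1}^N$ and $\Pi_\theta^N=P_{\phi^\theta}$. For $0\le i<N$, let $\chi^i\in\mathbb R^N$ be the indicator of the periods $j>i$. Call a set of rates *$\delta$-separated* if any two of them differ by at least $\delta$. The second lemma shows that separated rates draw on a common budget for $\Delta$.

**Lemma 2.2.** Let $0\le p<q\le N$, $\delta>0$, and $\psi=\chi^p+\cdots+\chi^{q-1}$. Put

$$
\Delta(\theta)=f(\phi^\theta+\delta\psi)+f(\phi^\theta-\delta\psi)-2f(\phi^\theta).
$$

If $\theta_1,\ldots,\theta_k$ are $\delta$-separated, then

$$
\sum_{l=1}^k\Delta(\theta_l)\le r\delta(q-p).
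$$

**Proof.** Let $E_i$ be the coordinate projection onto the periods $j>i$. Let

$$
\hat P=W_\phi^{1/2}VG_\phi^{-1}V^\top W_\phi^{1/2},
$$

which is the Euclidean orthogonal projection onto $W_\phi^{1/2}K^N$. The derivative of $f$ in the direction $\chi^i$ is

$$
h_i(\phi)=\operatorname{tr}(G_\phi^{-1}V^\top W_\phi E_iV)=\operatorname{tr}(E_i\hat P).
$$

We establish two properties of these functions.

First, each $h_i$ is nondecreasing in every direction $\chi^{i'}$. Indeed, for $i\le i'$, the mixed second derivative of $f$ in the directions $\chi^i$ and $\chi^{i'}$ is

$$
\operatorname{tr}(E_{i'}\hat P)-\operatorname{tr}(\hat PE_{i'}\hat PE_i)=\operatorname{tr}\big(\hat PE_{i'}\hat P(I-E_i)\big)\ge0,
$$

since the last expression is the trace of a product of two positive-semidefinite matrices. The case $i>i'$ follows by symmetry.

Second, the values of $h_i$ lie in an interval of length $r$. This is clear for $h_0=\dim K^N$. For $i\ge1$, let $K^-$ and $K^+$ consist of the elements of $K^N$ supported on $j\le i$ and on $j>i$, respectively. The space $W_\phi^{1/2}K^+$ lies in the ranges of both $\hat P$ and $E_i$, so $h_i\ge\dim K^+$. In the same way, $\operatorname{tr}((I-E_i)\hat P)\ge\dim K^-$. Thus,

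$$
\dim K^+\le h_i\le\dim K^N-\dim K^-.
$$

Every $z\in K^N$ with $A_{i+1,i}z_i=0$ belongs to $K^-\oplus K^+$. By (1), the two bounds therefore differ by at most $r$.

Now let $g(\theta)=\sum_{i=p}^{q-1}h_i(\phi^\theta)$. Since

$$
\phi^{\theta-s}=\phi^\theta+s(\chi^0+\cdots+\chi^{N-1}),
$$

the two properties show that $g$ is nonincreasing, with values in an interval of length $r(q-p)$. The first property also gives

$$
\Delta(\theta)=\int_0^\delta\sum_{i=p}^{q-1}\big[h_i(\phi^\theta+s\psi)-h_i(\phi^\theta-s\psi)\big]\,ds
\le\int_0^\delta[g(\theta-s)-g(\theta+s)]\,ds .
$$

The right side equals $\bar g(\theta-\delta)-\bar g(\theta)$, where $\bar g(\theta)=\int_\theta^{\theta+\delta}g$. The function $\bar g$ is nonincreasing, with values in an interval of length $r\delta(q-p)$. The intervals $[\theta_l-\delta,\theta_l]$ have disjoint interiors, so the decreases of $\bar g$ over them add up to at most $r\delta(q-p)$. □

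We shall also use a simple covering fact: a set of reals with no $k$ points that are $\delta$-separated is covered by $k-1$ closed intervals of length $\delta$. To see this, note that such a set is bounded. If it is nonempty, with infimum $a$, then its part beyond $a+\delta$ has no $k-1$ separated points, and induction applies.

We can now prove the main result on sensitivity.

**Theorem 2.1.** Assume (1), and let $1\le p<q$.

(i) For all $\delta$-separated rates $\theta_1,\ldots,\theta_k$,

$$
\prod_{l=1}^k\tau_{pq}(\theta_l)\le e^{-(k-r)\delta(q-p)}.
$$

(ii) For $0<\varepsilon<1$, the set $\{\theta\in\mathbb R:\tau_{pq}(\theta)>\varepsilon\}$ is covered by $2r-1$ intervals of length $2\log(1/\varepsilon)/(q-p)$. In particular, its measure is at most

$$
(4r-2)\,\frac{\log(1/\varepsilon)}{q-p}.
$$

**Proof.** Take $N\ge q$, and let $\psi$ and $\Delta(\theta)$ be as in Lemma 2.2. Then $\psi_j=0$ for $j\le p$, and $\psi_j=q-p$ for $j\ge q$. For $v$ supported on $j\le p$, Lemma 2.1 gives

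$$
\sum_{j=q}^Ne^{-\theta j}|(\Pi_\theta^Nv)_j|^2\le e^{\Delta(\theta)-\delta(q-p)}\|v\|_\theta^2 .
$$

By Lemma 2.2, the bound in (i) holds for the squared norms of the blocks of $\Pi^N_{\theta_l}$ that map the periods $j\le p$ to the periods $j\ge q$.

The operator $\Pi_\theta^N\oplus I$ is the orthogonal projection of $H_\theta$ onto the solutions of the first $N$ homogeneous constraints. These subspaces decrease with $N$, so the projections converge strongly to $\Pi_\theta$. The blocks just considered have a fixed finite-dimensional domain, and hence converge in norm. Since $\Pi_\theta$ is self-adjoint, the limiting block has squared norm $\tau_{pq}(\theta)$. This proves (i).

For (ii), let $\delta=2\log(1/\varepsilon)/(q-p)$. If $\tau_{pq}>\varepsilon$ at $2r$ rates that are $\delta$-separated, then the product of these values exceeds $\varepsilon^{2r}=e^{-r\delta(q-p)}$, contrary to (i). The covering fact completes the proof. □

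**Example 2.1.** The constant $4r-2$ is best possible for every $r$. Let $p=1$ and $q=2\ell+1$, with $\ell\ge1$. Take $x_j\in\mathbb R^r$, with the constraints $x_1=x_2=\cdots=x_q$ and $x_j=0$ for $j>q$. For $c,\eta>0$, put

$$
Q_1=\operatorname{diag}(e^{-c-4ck})_{k=1}^r,\qquad Q_q=\operatorname{diag}(e^{-c+4ck})_{k=1}^r,\qquad Q_{\ell+1}=\mathbf 1\mathbf 1^\top+\eta I,
$$

and let all other $Q_j$ equal $\eta I$. Then $\tau_{pq}(\theta)=\|Y\|_2^2$, where

$$
Y=Q_1^{1/2}G^{-1}Q_q^{1/2},\qquad G=\sum_{j\le q}e^{-\theta(j-\ell-1)}Q_j .
$$

Write $u=\theta\ell$. In the limit $\eta=0$,

$$
G=\operatorname{diag}(\lambda_k)+\mathbf 1\mathbf 1^\top,\qquad\lambda_k=2e^{-c}\cosh(u-4ck).
$$

If $|u-4ck|\le c$, then $\lambda_k\le2$. Hence $(G^{-1})_{kk}\ge1/G_{kk}\ge1/3$, and $Y_{kk}\ge e^{-c}/3$.

If $k<r$ and $c\le u-4ck\le3c$, then every $\lambda_l$ is at least one, and $\lambda_k\lambda_{k+1}\le4e^{2c}$. The rank-one inversion formula gives

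$$
|Y_{k,k+1}|=\frac{e^{c}}{\lambda_k\lambda_{k+1}(1+\sum_l1/\lambda_l)}\ge\frac{e^{-c}}{4(r+1)} .
$$

The two cases cover $3c\le u\le(4r+1)c$. Let $\varepsilon=e^{-2c}/(17(r+1)^2)$. For small $\eta>0$, continuity gives $\tau_{pq}>\varepsilon$ on an interval of rates of length $(4r-2)\,2c/(q-p)$. As $c\to\infty$, we have $2c/\log(1/\varepsilon)\to1$.

## 3. Approximation of Optimal Solutions

In this section, we assume that $C^*(0)<\infty$, so that $x^*(\theta)$ exists for every $\theta\ge0$. A bound on the truncation error needs some information about the periods that were dropped. We use a single number.

Call $\Gamma_N\ge1$ a *continuation bound* if every $z\in K^N$ extends to a solution of all the homogeneous constraints with

$$
\sum_{j\ge N}|z_j|^2\le\Gamma_N|z_N|^2 . \tag{3}
$$

This condition does not involve $\theta$, and no uniformity in $N$ is required.

For $\delta>0$, define

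$$
\Delta_N(\theta)=f(\phi^{\theta-\delta})+f(\phi^{\theta+\delta})-2f(\phi^\theta)\ge0 .
$$

This number is independent of the basis $V$, and is computed from the matrices of the first $N$ periods. Taking $p=0$ and $q=N$ in Lemma 2.2, we have $\psi_j=j$. Lemmas 2.1 and 2.2 then read

$$
\|\Pi^N_\theta x\|^2_{\theta-\delta}\le e^{\Delta_N(\theta)}\|x\|^2_{\theta-\delta}, \tag{4}
$$

$$
\sum_l\Delta_N(\theta_l)\le r\delta N,\qquad\text{for $\delta$-separated rates }\theta_l. \tag{5}
$$

**Lemma 3.1.** If $\Gamma_N$ is a continuation bound and $\theta\ge\delta$, then

$$
e_N(\theta)\le\Gamma_N\,C^*(0)\,e^{\Delta_N(\theta)-\delta N}.
$$

**Proof.** Put $\kappa=e^{\Delta_N(\theta)-\delta N}$. Let $\bar x=x^*(0)$, let $\bar x^N$ consist of its first $N$ blocks, and let $T=\sum_{j>N}|\bar x_j|^2$. The feasible region of the truncated problem is $\bar x^N+K^N$. Hence,

$$
\xi^N(\theta)=\bar x^N+z,\qquad z=-\Pi_\theta^N\bar x^N .
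$$

By (4), and since $\theta-\delta\ge0$,

$$
e^{-\theta N}|z_N|^2\le e^{-\delta N}\|z\|_{\theta-\delta}^2\le\kappa\|\bar x^N\|^2_{\theta-\delta}\le\kappa\,(C^*(0)-T).
$$

Extend $z$ as in (3). Then $\bar x+z$ is feasible for $(\mathrm P_\theta)$, and agrees with $\xi^N(\theta)$ through period $N$. The triangle and Cauchy–Schwarz inequalities give

$$
\begin{aligned}
e_N(\theta)&\le e^{-\theta N}\sum_{j>N}|\bar x_j+z_j|^2\\
&\le e^{-\theta N}\big(\sqrt T+\sqrt{\Gamma_N-1}\,|z_N|\big)^2\\
&\le\Gamma_Ne^{-\theta N}\big(T+|z_N|^2\big).
\end{aligned}
$$

Since $e^{-\theta N}\le e^{-\delta N}\le\kappa$, the last expression is at most $\Gamma_N\kappa\,C^*(0)$. □

**Theorem 3.1.** Assume (1) and $C^*(0)<\infty$, and let $\Gamma_N$ be a continuation bound.

(i) For all $\delta$-separated rates $\theta_1,\ldots,\theta_k\ge\delta$,

$$
\prod_{l=1}^ke_N(\theta_l)\le\big(\Gamma_NC^*(0)\big)^k\,e^{-(k-r)\delta N}.
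$$

(ii) For $0<\varepsilon<1$, there are $2r$ intervals, each of length $2\log(\Gamma_N/\varepsilon)/N$, such that every $\theta\ge0$ outside them satisfies

$$
\|x^*(\theta)-\xi^N(\theta)\|_\theta^2=C^*(\theta)-C_N^*(\theta)\le\varepsilon\,C^*(0).
$$

The intervals depend only on $\varepsilon$, $\Gamma_N$, and the matrices of the first $N$ periods.

**Proof.** Part (i) follows from Lemma 3.1 and (5). For (ii), take $\delta=2\log(\Gamma_N/\varepsilon)/N$. By (5), the set where $\Delta_N(\theta)>\delta N/2$ has no $2r$ points that are $\delta$-separated. Cover it by $2r-1$ intervals of length $\delta$, and add the interval $[0,\delta]$. At every other $\theta\ge0$, Lemma 3.1 gives

$$
e_N(\theta)\le\Gamma_Ne^{-\delta N/2}C^*(0)=\varepsilon C^*(0).\qquad\square
$$

The inequality $\Delta_N(\theta)\le\delta N/2$ is a stopping test that requires three determinants. By (5), for any $\theta_0\ge0$, at least one of the rates $\theta_0+\delta,\ldots,\theta_0+2r\delta$ passes it. A good rate near a prescribed one can therefore be found from finite data.

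We next let $N$ tend to infinity.

**Corollary 3.1.** Assume (1) and $C^*(0)<\infty$, and let $\Gamma_N$ be a continuation bound for each $N$.

(i) If $\log\Gamma_N=o(N)$, then for all $\theta>0$, with at most $r$ exceptions,

$$
\liminf_{N\to\infty}N^{-1}\log e_N(\theta)<0 .
$$

(ii) Suppose that $\log\Gamma_N\le\varphi(N)$, where $\varphi\ge1$ is nondecreasing and $\sum_N\varphi(N)/N^2<\infty$. Then, for almost every $\theta>0$,

$$
e_N(\theta)\le e^{-\varphi(N)}C^*(0),\qquad\text{for all large }N.
$$

If $\varphi(N)=N^a$, with $0<a<1$, the exceptional set has Hausdorff dimension zero.

**Proof.** Any $r+1$ distinct positive rates are $\delta$-separated and at least $\delta$, for some $\delta>0$. By Theorem 3.1(i), the product of their errors is at most $e^{-\delta N+o(N)}$. They cannot all be exceptions, which proves (i).

For (ii), apply Theorem 3.1(ii) with $N=2^k$ and $\varepsilon=e^{-\varphi(2^{k+1})}$. This excludes $2r$ intervals of length at most $\delta_k=4\varphi(2^{k+1})/2^k$. Since $e_N(\theta)$ is nonincreasing in $N$, the required inequality holds outside these intervals for $2^k\le N\le2^{k+1}$. The hypothesis on $\varphi$ gives $\sum_k\delta_k<\infty$, so almost every rate is excluded only finitely often. If $\varphi(N)=N^a$, then $\sum_k\delta_k^s<\infty$ for every $s>0$, which gives the statement on dimension. □

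In short, a horizon of $4r\log(\Gamma/\varepsilon)/\eta$ periods serves all nonnegative rates outside a set of measure $\eta$, whenever $\Gamma$ bounds the continuation costs. When these costs grow polynomially, the error is $O(\exp(-N^a))$ for every $a<1$, at all positive rates outside a set of dimension zero.

## 4. Application to Control Theory

We now specialize to the time-varying LQ problem

$$
(\mathrm C_\theta)\qquad\min\ \sum_{j=1}^\infty e^{-\theta j}\big[y_j^\top S_jy_j+u_{j-1}^\top R_{j-1}u_{j-1}\big],
$$

$$
\text{s.t.}\quad y_i=A_{i-1}y_{i-1}+B_{i-1}u_{i-1}+d_i,\qquad i=1,2,\ldots.
$$

Here $y_j\in\mathbb R^n$, $u_j\in\mathbb R^m$, the initial state $y_0$ is given, and all $S_j$ and $R_j$ are symmetric and positive definite. As in Ref. 1, this is an instance of $(\mathrm P_\theta)$, with

$$
x_j=(y_j,u_{j-1}),\qquad Q_j=\operatorname{diag}(S_j,R_{j-1}).
$$

Condition (1) holds with $r=n$.

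Call the system *$\Gamma$-stabilizable* if, when $d=0$, from every state $y$ at every time $t\ge1$ there is a control sequence with

$$
\sum_{j>t}|x_j|^2\le(\Gamma-1)\,y^\top S_ty .
$$

In this case, $\Gamma$ is a continuation bound for every $N$.

**Theorem 4.1.** Suppose that the system is $\Gamma$-stabilizable, and let $0<\varepsilon<1$.

(i) There are $2n$ intervals of length $2\log(\Gamma/\varepsilon)/N$ such that, for every $\theta\ge0$ outside them,

$$
e_N(\theta)\le\varepsilon C^*(0),\qquad\text{for all $y_0$ and $d$ with }C^*(0)<\infty .
$$

(ii) If $d=0$, there are $2n$ intervals of length $2\log(3\Gamma^2/\varepsilon)/N$ such that, for every $\theta\in[0,1]$ outside them,

$$
e_N(\theta)\le\varepsilon C^*(\theta),\qquad\text{for all }y_0 .
$$

**Proof.** Part (i) is Theorem 3.1(ii). If $d=0$, any feasible first block $x_1$ has a continuation with total undiscounted cost at most $\Gamma|x_1|^2$. Hence $C^*(0)<\infty$, and for $0\le\theta\le1$,

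$$
C^*(0)\le\Gamma|x_1^*(\theta)|^2\le3\Gamma C^*(\theta).
$$

Now apply (i) with $\varepsilon/(3\Gamma)$ in place of $\varepsilon$. □

**Example 4.1.** For fixed $\varepsilon<1/2$, the exceptional set in (ii) has the right order, even for time-invariant systems. Let $s\ge1$ and $ns\le N$. Take $m=n$, $d=0$, $S_j=R_j=I$, and

$$
A_j=\operatorname{diag}(a_1,\ldots,a_n),\qquad B_j=\beta I,\qquad a_k^2=e^{ks/N},\qquad\beta^2=e^{-s}/(2N^2).
$$

Steering to zero in one step shows that the system is $\Gamma$-stabilizable with $\Gamma=7N^2e^s$.

Let $y_0$ be the $k$th unit vector, and let $(k-1)s/N\le\theta\le(ks-1)/N$. Then $\rho=a_k^2e^{-\theta}$ lies between $e^{1/N}$ and $e^{s/N}$. The zero control gives $C_N^*(\theta)\le Ne^s$.

On the other hand, finite infinite-horizon cost forces the $k$th component of $a_k^{-j}y_j$ to tend to zero. The $k$th components of the controls must therefore satisfy $\beta\sum_ja_k^{-j}u_{j-1}=-1$. By the Cauchy–Schwarz inequality,

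$$
C^*(\theta)\ge(\rho-1)/\beta^2\ge2Ne^s .
$$

Thus the relative error is at least $1/2$, for some $y_0$, on a set of rates of measure $n(s-1)/N$. If $s\ge\max\{2,\log N\}$, this measure is at least $n\log\Gamma/(8N)$. If instead $s=1$, the example shows that the prescribed rate $\theta=0$ can require a horizon of order $\sqrt\Gamma$.

**Example 4.2.** The number of exceptions in Corollary 3.1(i) is also sharp. Choose distinct $\theta_1,\ldots,\theta_n\in(0,1]$. Take $d=0$, $y_0=\mathbf 1$, $S_j=R_j=I$, and $A_j=\operatorname{diag}(e^{\theta_k/2})$. Let $B_j=I$ when $j$ is a perfect square, and $B_j=0$ otherwise. Steering to zero at the next opportunity gives continuation bounds with $\log\Gamma_N=O(\sqrt N)$.

At the rate $\theta_k$, the $k$th component of $e^{-\theta_kj/2}y_j$ is constant between control times. After the control at time $i^2$, its remaining cost is $\pi_i$ times its square, where $\pi_i\le2i+2$. The optimal control at that time multiplies it by $1/(1+\pi_i)\ge1/(2i+3)$. By (2), $e_N(\theta_k)$ is at least the discounted cost of $x^*(\theta_k)$ in period $N+1$. Hence

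$$
e_N(\theta_k)\ge\exp\big(-O(\sqrt N\log N)\big),\qquad k=1,\ldots,n.
$$

We turn finally to the undiscounted regulator. A change in the discount rate is equivalent to a rescaling of the matrices $A_j$. If these matrices are noisy, a small rescaling barely changes their distribution, so the rate zero behaves like a typical rate.

For the rest of the paper, let $\theta=0$ and $d=0$, and make the following assumption.

**(G)** The entries of the matrices $A_j$ and $B_j$ are independent normal variables with variance $\sigma^2$, where $0<\sigma\le1$. For some $M\ge2$, their means satisfy $\|\bar A_j\|_2\le M$ and $\|\bar B_j\|_2\le M$. The cost matrices are deterministic, with eigenvalues in $[1/M,M]$.

The means are otherwise arbitrary, and the optimization uses the realized matrices. Put $\omega=nM/\sigma\ge2$. The constants $c,c_0,c_1$ below are absolute.

**Lemma 4.1.** There is a constant $c_0$ such that, with $D=\omega^{c_0n}$, the following holds for each $t$ with probability at least $0.95$. Every state $y$ at time $t$ can be steered to zero at time $t+n$, with

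$$
\sum_{j=t+1}^{t+n}|x_j|^2\le D\,y^\top S_ty .
$$

**Proof.** Let $Z$ be an $n\times n$ matrix with independent Gaussian columns, each with covariance at least $v^2I$. The norm of the $k$th row of $Z^{-1}$ is the reciprocal of the distance from the $k$th column to the span of the others. Conditioning on the other columns shows that this distance is below $a$ with probability at most $a/v$. Therefore,

$$
\Pr(\|Z^{-1}\|_2>\lambda)\le n^{3/2}/(v\lambda). \tag{6}
$$

Let $w_j$ be the first column of $B_j$. By (6) and Markov's inequality, there is a constant $c_1$ such that, with probability at least $0.975$,

$$
\|A_j\|_2,\ \|A_j^{-1}\|_2,\ \|w_j\|_2\le\Lambda:=\omega^{c_1},\qquad t\le j<t+n .
$$

Now let $Z$ have the columns $A_{t+n-1}\cdots A_{j+1}w_j$, for $t\le j<t+n$. Condition on matrices $A_j$ that satisfy the bounds above. The columns of $Z$ are then independent and Gaussian, with covariance at least $\sigma^2\Lambda^{-2n}I$. By (6), after discarding a further event of probability at most $0.025$,

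$$
\|Z^{-1}\|_2\le40n^{3/2}\Lambda^n/\sigma .
$$

Use only the first input, with the successive values given by the vector $-Z^{-1}A_{t+n-1}\cdots A_ty$. This brings the state to zero, and all inputs and states along the way have norm at most $\omega^{O(n)}\|y\|_2$. □

Define

$$
s=4\log D+4,\qquad J=n^2+nM^2/\sigma^2,\qquad \ell=\lceil10^4n^2s^2J\rceil .
$$

Let $C_{t,\ell}(y)$ be the least cost of the periods $t+1,\ldots,t+\ell$, starting from state $y$ at time $t$. Call $t$ *good* if every state $y$ at time $t$ can be steered to zero at time $t+\ell+n$, at a cost of at most

$$
C_{t,\ell}(y)+e^{-1}y^\top S_ty . \tag{7}
$$

This event depends only on the matrices $A_j$ and $B_j$ with $t\le j<t+\ell+n$.

**Lemma 4.2.** Each $t$ is good with probability at least $0.7$.

**Proof.** Renumber the periods so that $t=0$. Put $\delta=s/\ell$, and form $\Delta_\ell(\theta)$ for the $\ell$-period problem. It is a nonnegative function of the sequences $\mathbf A=(A_j)_{j<\ell}$ and $\mathbf B=(B_j)_{j<\ell}$.

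The substitution $x_j\mapsto e^{-\theta j/2}x_j$ maps the space $K^\ell$ for $(\mathbf A,\mathbf B)$ onto the space $K^\ell$ for $(e^{-\theta/2}\mathbf A,\mathbf B)$. It also turns $\|\cdot\|_{\theta+\theta'}$ into $\|\cdot\|_{\theta'}$, for every $\theta'$. Hence,

$$
\Delta_\ell(\theta;\mathbf A,\mathbf B)=\Delta_\ell(0;e^{-\theta/2}\mathbf A,\mathbf B). \tag{8}
$$

By (5), $\sum_{k=1}^{20n}\Delta_\ell(k\delta)\le ns$ for every realization. So there is a deterministic $k\le20n$ for which the expectation of $\Delta_\ell(k\delta)$ is at most $s/20$. Markov's inequality gives

$$
\Pr(\Delta_\ell(k\delta)>s/2)\le0.1 .
$$

Let $v=k\delta/2\le10ns/\ell$. If $X$ is normal with mean $\mu$ and variance $\sigma^2$, the relative entropy of the law of $e^{-v}X$ with respect to that of $X$ is

$$
v+\frac{e^{-2v}-1}{2}+\frac{(1-e^{-v})^2\mu^2}{2\sigma^2}\le v^2\Big(1+\frac{\mu^2}{\sigma^2}\Big).
$$

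Summing over the entries, the relative entropy of $(e^{-v}\mathbf A,\mathbf B)$ with respect to $(\mathbf A,\mathbf B)$ is at most $v^2\ell J\le1/100$. Pinsker's inequality (Ref. 17) bounds the total variation distance by the square root of half the relative entropy, which is less than $0.1$. By (8), we conclude that

$$
\Pr(\Delta_\ell(0)>s/2)\le0.2 .
$$

Thus, with probability at least $0.7$, we have $\Delta_\ell(0)\le s/2$, and the conclusion of Lemma 4.1 holds at both times $0$ and $\ell$. Assume that this is so.

Given $y$, let $\bar x$ be the trajectory from Lemma 4.1, followed by zeros. The $\ell$-period optimum is $\xi=\bar x-\Pi_0^\ell\bar x$. Since $\bar x_\ell=0$, inequality (4) gives

$$
e^{s}|\xi_\ell|^2\le\|\Pi_0^\ell\bar x\|_{-\delta}^2\le e^{s/2}\|\bar x\|_{-\delta}^2\le e^{s/2+\delta n}D\,y^\top S_0y .
$$

Because $\delta n\le1$, the choice of $s$ yields $D|\xi_\ell|^2\le e^{-1}y^\top S_0y$. Follow $\xi$ for $\ell$ periods, and then steer to zero by Lemma 4.1. The total cost is at most (7). □

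**Theorem 4.2.** Consider the undiscounted regulator with $d=0$, under assumption (G). There is an absolute constant $c$ such that, with

$$
L=c\,n^5\,(n+M^2/\sigma^2)\log^2(nM/\sigma),
$$

the following statements hold.

(i) For each $N\ge L$, with probability at least $1-e^{-N/L}$, every initial state has finite optimal cost and satisfies

$$
\|x^*-\xi^N\|_0^2=C^*-C_N^*\le e^{-N/L}C_N^* .
$$

(ii) Let $0<\varepsilon\le1/2$. At each time $t\ge0$, apply the first control of the truncated problem, starting from the current state, with horizon

$$
N_t=\lceil L\log(2(t+1)^2/\varepsilon)\rceil .
$$

With probability at least $1-\varepsilon$, the total cost of this policy is at most $e^\varepsilon C^*$, for every initial state.

**Proof.** Choose $c$ so that $L\ge50(\ell+n)$. Consider the times

$$
1+i(\ell+n),\qquad0\le i<\nu,\qquad \nu=\lfloor(N-1)/(\ell+n)\rfloor\ge25N/L .
$$

The events that these times are good are independent. Hoeffding's inequality (Ref. 17) states that a sum of $\nu$ independent indicators falls more than $a\nu$ below its mean with probability at most $e^{-2a^2\nu}$. Take $a=0.2$. Except with probability $e^{-0.08\nu}\le e^{-N/L}$, the number $k$ of good times in the list is at least $\nu/2\ge N/L$. Denote them by $t_1<\cdots<t_k$.

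Let $y_t$ be the states of $\xi^N$, and put $Y_t=y_t^\top S_ty_t$. For $t=t_i$, the principle of optimality and (7) give

$$
\sum_{j=t+1}^N|\xi_j^N|^2\le C_{t,\ell}(y_t)+e^{-1}Y_t .
$$

The first $\ell$ terms on the left add up to at least $C_{t,\ell}(y_t)$. The remaining terms therefore add up to at most $e^{-1}Y_t$. In particular, $Y_{t_{i+1}}\le e^{-1}Y_{t_i}$ for $i<k$. Since $Y_{t_1}\le C_N^*$, it follows that

$$
Y_{t_k}\le e^{-(k-1)}C_N^* .
$$

Follow $\xi^N$ up to time $t_k$, then steer to zero as in (7), and stay at zero. This trajectory is feasible for the infinite problem, and its cost is at most

$$
C_N^*+e^{-1}Y_{t_k}\le(1+e^{-k})C_N^* .
$$

Together with (2), this proves (i).

The trajectory just constructed begins with the same control as $\xi^N$, because $t_k\ge1$. Let $U_t(y)$ be the optimal infinite-horizon cost from state $y$ at time $t$, and let $\varepsilon_t=\varepsilon/(2(t+1)^2)$. Apply the construction at each time $t$, with horizon $N_t$. Except with probability $\sum_t\varepsilon_t<\varepsilon$, the policy in (ii) satisfies

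$$
|x_{t+1}|^2+U_{t+1}(y_{t+1})\le(1+\varepsilon_t)U_t(y_t),\qquad t=0,1,\ldots.
$$

By induction, its cost over any finite number of periods is at most $\prod_t(1+\varepsilon_t)\,C^*\le e^\varepsilon C^*$. □

Theorem 4.2 does not follow from a bound that is polynomial in $\Gamma$, because the noise need not make the problem well conditioned. For instance, take $m=1$, $\bar A_j=2I$, and $S_j=R_j=I$. If $\sigma$ is a small multiple of $n^{-1/2}$, then with high probability all singular values of $A_0,\ldots,A_{n-2}$ are at least $3/2$. Choose a unit vector $y_0$ orthogonal to the $n-1$ vectors $(A_j\cdots A_0)^{-1}B_j$, for $j\le n-2$. Every control then gives $\|y_{n-1}\|_2\ge(3/2)^{n-1}$. The optimal cost is thus exponential in $n$, while the horizon is polynomial. We make no claim that the degree of the polynomial $L$ is the smallest possible.

## References

1. BENSON, P., SMITH, R. L., SCHOCHETMAN, I. E., and BEAN, J. C., *Optimal Solution Approximation for Infinite Positive-Definite Quadratic Programming*, Journal of Optimization Theory and Applications, Vol. 85, pp. 235–248, 1995.
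2. GRÜNE, L., and RANTZER, A., *On the Infinite Horizon Performance of Receding Horizon Controllers*, IEEE Transactions on Automatic Control, Vol. 53, pp. 2100–2111, 2008.
3. DEMKO, S., MOSS, W. F., and SMITH, P. W., *Decay Rates for Inverses of Band Matrices*, Mathematics of Computation, Vol. 43, pp. 491–499, 1984.
4. NA, S., and ANITESCU, M., *Exponential Decay in the Sensitivity Analysis of Nonlinear Dynamic Programming*, SIAM Journal on Optimization, Vol. 30, pp. 1527–1554, 2020.
5. SHIN, S., ANITESCU, M., and ZAVALA, V. M., *Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs*, SIAM Journal on Optimization, Vol. 32, pp. 1156–1183, 2022.
6. LIN, Y., HU, Y., SHI, G., SUN, H., QU, G., and WIERMAN, A., *Perturbation-Based Regret Analysis of Predictive Control in Linear Time Varying Systems*, Advances in Neural Information Processing Systems, Vol. 34, 2021.
7. BOUGEROL, P., *Kalman Filtering with Random Coefficients and Contractions*, SIAM Journal on Control and Optimization, Vol. 31, pp. 942–959, 1993.
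8. SUN, J., and CANTONI, M., *On Receding-Horizon Approximation in Time-Varying Optimal Control*, arXiv:2305.06010, 2023.
9. COUTHURES, A., BIANCHIN, G., and HENDRICKX, J. M., *Performance Estimation Reveals Worst-Case Limitations of Finite-Horizon LQR*, arXiv:2612.24277, 2026.
10. RYAN, S. M., and BEAN, J. C., *Degeneracy in Infinite Horizon Optimization*, Mathematical Programming, Vol. 43, pp. 305–316, 1989.
11. COMBES, J. M., and THOMAS, L., *Asymptotic Behaviour of Eigenfunctions for Multiparticle Schrödinger Operators*, Communications in Mathematical Physics, Vol. 34, pp. 251–270, 1973.
12. BLOOMFIELD, P., and WATSON, G. S., *The Inefficiency of Least Squares*, Biometrika, Vol. 62, pp. 121–128, 1975.
13. LYONS, R., *Determinantal Probability Measures*, Publications Mathématiques de l'IHÉS, Vol. 98, pp. 167–212, 2003.
14. AVILA, A., JITOMIRSKAYA, S., and SADEL, C., *Complex One-Frequency Cocycles*, Journal of the European Mathematical Society, Vol. 16, pp. 1915–1935, 2014.
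15. SPIELMAN, D. A., and TENG, S. H., *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM, Vol. 51, pp. 385–463, 2004.
16. CIPOLLONI, G., PELED, R., SCHENKER, J., and SHAPIRO, J., *Dynamical Localization for Random Band Matrices up to $W\ll N^{1/4}$*, Communications in Mathematical Physics, Vol. 405, 2024.
17. BOUCHERON, S., LUGOSI, G., and MASSART, P., *Concentration Inequalities*, Oxford University Press, Oxford, England, 2013.
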